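# Facet Characterisations for the Generalised Odd Wheel and Generalised 2-Chorded Odd Cycle Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Letchford and Sørensen introduced the generalised odd wheel and generalised 2-chorded odd cycle inequalities for the clique partitioning polytope, and gave sufficient conditions for them to define facets. We give necessary and sufficient conditions for both families. This answers their open question on the first family. For the second, it shows that their conjecture is true when the underlying cycle has odd length, and false for every even length. We also embed the two families in larger ones, based on arbitrary graphs and on triangle-free graphs of odd order. We characterise the facets among these under a size assumption and a matching assumption, respectively.

**Key Words:** clique partitioning problem; polyhedral combinatorics; stable sets; matchings

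## 1 Introduction

An instance of the *clique partitioning problem* (CPP) consists of a complete graph $G=(V,E)$ on $n$ nodes and a weight $w_e$ for every edge. A solution is a partition of $V$, whose members we call *blocks*. One seeks a solution that maximises the total weight of the edges inside blocks. With $x_e=1$ indicating that $e$ lies inside a block, the problem reads [5, 10]:

$$
\begin{array}{lll}
\max & \sum_{e\in E} w_e x_e \\
\text{s.t.} & x_{ik}+x_{jk}-x_{ij}\le 1 & (i,j,k\in V \text{ distinct})\\
& x_e\in\{0,1\} & (e\in E).
\end{array}
$$

The *clique partitioning polytope* $P_n$ is the convex hull of the feasible vectors. Its facets supply the cutting planes used in exact algorithms for the CPP [5, 11].

Letchford & Sørensen [9] obtained two families of valid inequalities for $P_n$ by replacing the nodes of a wheel, or of a 2-chorded cycle, with node sets. They showed that the first family yields facets when all rim sets are large, and the second when all sets have the same size. They left an exact condition for the first family as an open problem, and made a conjecture about the second.

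We determine exactly which members of the two families define facets (Theorems 4 and 7). The proofs rest on descriptions of the tight solutions that hold for much more general graphs than cycles. As a result, we also obtain facets from suitable blow-ups of every connected stability-critical graph (Theorem 5) and of every non-bipartite triangle-free graph of diameter two (Corollary 3). Section 2 covers earlier work, and Sections 3 and 4 treat one family each.

We write $E(S)$ for the set of edges inside $S$, and $E(S:T)$ for the set of edges between disjoint sets $S$ and $T$. For a vector $z$ and an index set $A$, we put $z(A)=\sum_{i\in A}z_i$. Let $F_0$ be a graph on $\{1,\dots,c\}$, and let $S_1,\dots,S_c\subset V$ be disjoint and non-empty. The *stable blow-up* of $F_0$ is the graph on $S_1\cup\dots\cup S_c$ whose edge set is the union of the sets $E(S_k:S_l)$ over the edges $\{k,l\}$ of $F_0$. Adding all the sets $E(S_k)$ gives the *clique blow-up*. We always put $s_k=|S_k|$. The cycle on $1,\dots,c$ is denoted by $C_c$, and its indices are read modulo $c$.

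## 2 Literature Review

Grötschel & Wakabayashi [6] showed that $P_n$ is full-dimensional and found several families of facets. Their *2-partition* inequalities are

$$x(E(S:T))-x(E(S))-x(E(T))\le\min\{|S|,|T|\},$$

for disjoint non-empty $S$ and $T$. These define facets exactly when $|S|\ne|T|$. Their *2-chorded odd cycle* (2-COC) inequalities are

$$\sum_{k=1}^c x_{v_kv_{k+1}}-\sum_{k=1}^c x_{v_kv_{k+2}}\le \frac{c-1}{2},$$

for odd $c\ge5$ and distinct nodes $v_1,\dots,v_c$. These always define facets. Irmai *et al.* [8] characterised the facets among the analogous inequalities with longer chords.

The odd wheel inequalities of Chopra & Rao [2] were extended by Sørensen [12] and again in [9]. Let $c=2r+1\ge3$, let $H,S_1,\dots,S_c$ be disjoint and non-empty, and put $h=|H|$. The *generalised odd wheel* (GOW) inequality of [9] is

$$\sum_{k=1}^c\Big(x(E(H:S_k))-x(E(S_k))-x(E(S_k:S_{k+1}))\Big)-r\,x(E(H))\le rh. \tag{1}$$

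We call the nodes of $H$ *hubs*. Theorem 3 of [9] states that (1) defines a facet if $s_k>\lfloor h/2\rfloor$ for all $k$. The case $c=3$ is settled there by comparison with the 2-partition inequalities: one has a facet if and only if $s_1+s_2+s_3>h$.

Now let $c\ge5$ have either parity, and suppose that $N=s_1+\dots+s_c$ is odd. The *generalised 2-chorded odd cycle* (G2COC) inequality of [9] is

$$\sum_{k=1}^c\Big(x(E(S_k:S_{k+1}))-x(E(S_k))-x(E(S_k:S_{k+2}))\Big)\le\frac{N-1}{2}. \tag{2}$$

Theorem 5 of [9] states that (2) defines a facet if all $s_k$ are equal. It is conjectured in [9] that it does so whenever

$$\sum_{q=0}^{p-1}s_{k+2q}\le\sum_{q=0}^{p}s_{k+2q-1}\qquad(k=1,\dots,c;\ p=1,\dots,\lfloor c/2\rfloor). \tag{3}$$

Our extensions to general graphs have two precursors. With a single hub, inequality (5) below is a *stable set* inequality of Oosten *et al.* [11], and we claim no novelty for that case. The sign pattern of inequality (9), and the non-bipartiteness condition in Theorem 8, occur in the work of Hoffman & Pereira [7] on copositive matrices with entries in $\{-1,0,1\}$.

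We use the following two results.

**Theorem 1** (Zero lifting [1, 3]). *An inequality that defines a facet of $P_n$ also defines a facet of $P_{n'}$ for every $n'>n$.*

**Theorem 2** (Turán [13]). *Among graphs with a given number of nodes and stability number at most $r$, the number of edges is minimised by the disjoint union of $r$ complete graphs, possibly empty, whose orders differ by at most one. This minimiser is unique up to isomorphism.*

Following [9], we call a solution a *root* of a valid inequality if it satisfies it at equality. Since $P_n$ is full-dimensional, a valid inequality $a^Tx\le a_0$ with $a\ne0$ and $n\ge3$ defines a facet if and only if, in every equation $\alpha^Tx=\beta$ satisfied by all roots, $\alpha$ is a multiple of $a$.

Nodes that do not occur in an inequality will be ignored. Theorem 1 permits this in facet proofs, and such nodes affect neither validity nor the equations that we use to rule out facets. Some of those equations come from an identity familiar from the hypermetric inequalities [4]. For $b\in\mathbb Z^V$ and any solution,

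$$\sum_{\text{blocks }C}b(C)^2=\sum_{v\in V}b_v^2+2\sum_{\{u,v\}\in E}b_ub_vx_{uv}. \tag{4}$$

## 3 Generalised Odd Wheel Inequalities

We begin by replacing the rim of the wheel with an arbitrary graph.

**Theorem 3.** *Let $H,W\subset V$ be disjoint and non-empty, let $h=|H|$, and let $F=(W,E_F)$ be a graph with stability number $r$. Then*

$$x(E(H:W))-x(E_F)-r\,x(E(H))\le rh \tag{5}$$

*is valid for $P_n$. A solution is a root if and only if every block $C$ has the following property: with $t=|C\cap H|$, the graph $F[C\cap W]$ is a disjoint union of $r$ complete graphs, each of order $t$ or $t+1$.*

For $t=0$, the property just says that $C\cap W$ is stable in $F$.

*Proof.* Let $C$ be a block with $t$ hubs. Write $|C\cap W|=m_1+\dots+m_r$, where the $m_i$ are non-negative integers differing by at most one. By Theorem 2, the contribution of $C$ to the left-hand side of (5) is at most

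$$\sum_{i=1}^r\left(tm_i-\binom{m_i}{2}-\binom t2\right)=rt-\frac12\sum_{i=1}^r(m_i-t)(m_i-t-1)\le rt.$$

The contribution equals $rt$ precisely when $F[C\cap W]$ is the minimiser in Theorem 2 and every $m_i$ is $t$ or $t+1$. Summing over the blocks proves both assertions. □

The GOW inequality is the case of (5) in which $F$ is a clique blow-up of $C_{2r+1}$.

By a *$q$-packing* we mean a collection of $q$ disjoint stable sets of $F$, each of size $r$. The next lemma reduces facet proofs to finding packings.

**Lemma 1.** *Inequality (5) defines a facet of $P_n$ if $F$ is connected, has at least one edge, and satisfies the following conditions.*

*(i) For any two distinct non-adjacent nodes $u,v\in W$, the set $W\setminus\{u,v\}$ contains an $h$-packing.*

*(ii) For every $\{u,v\}\in E_F$, there is a set $J$ of $r+1$ nodes such that $\{u,v\}$ is the only edge of $F[J]$, and $W\setminus J$ contains an $(h-1)$-packing.*

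*(iii) If $h\ge2$, some $h$-packing has two members whose union induces exactly $r$ edges, and these edges are disjoint.*

*Proof.* Let all roots satisfy $\alpha^Tx=\beta$. By Theorem 3, any $h$-packing yields a root: add a different hub to each member, in any order, and leave the other nodes as singletons.

Let $u,v\in W$ be non-adjacent. By (i), there is a root in which both are singletons. Merging them gives another root, so $\alpha_{uv}=0$.

Next, let $\{u,v\}\in E_F$ and $i\in H$. Take $J$ and the packing from (ii), and assign the hubs other than $i$ to the members of the packing. We get a root if the block of $i$ is $J\cup\{i\}$ and all remaining nodes are singletons. It remains a root if either $u$ or $v$ is split off as a singleton. Since $\alpha$ vanishes on the non-edges of $F$, this gives

$$\alpha_{iu}=\alpha_{iv}=-\alpha_{uv}.$$

As $F$ is connected, there is a constant $\gamma$ such that $\alpha$ equals $\gamma$ on $E(H:W)$ and $-\gamma$ on $E_F$.

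Finally, let $i,j$ be distinct hubs. Form a root from the packing in (iii), assigning $i$ and $j$ to the two special members. By Theorem 3, merging their blocks gives another root. Hence $\alpha_{ij}+2r\gamma-r\gamma=0$, that is, $\alpha_{ij}=-r\gamma$. □

We now specialise to $c=2r+1$. Call $U\subseteq\{1,\dots,c\}$ *odd-spaced* if $C_c-U$ has a perfect matching (possibly empty). Equivalently, $|U|$ is odd and the elements of $U$, in increasing order, alternate in parity. We write $|U|=2p(U)+1$, so that the matching has $r-p(U)$ edges.

**Lemma 2.** *Let $c=2r+1\ge5$.*

*(a) If $U$ is odd-spaced and $I$ is a stable set of size $r$ in $C_c$, then $p(U)\le|I\cap U|\le p(U)+1$.*

*(b) Let $q,d_1,\dots,d_c$ be non-negative integers with $d(U)\ge q\,p(U)$ for every odd-spaced $U$. Then $C_c$ has $q$ stable sets of size $r$, not necessarily distinct, such that each $k$ lies in at most $d_k$ of them.*

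*Proof.* (a) The set $I$ meets $2r$ of the $2r+1$ edges of the cycle. It therefore meets all, or all but one, of the $r-p(U)$ edges in the perfect matching of $C_c-U$. Its other elements lie in $U$.

(b) Consider the integer vectors $\ell$ such that

$$\ell_k\le d_k,\quad \ell_k+\ell_{k+1}\le q\quad(k=1,\dots,c),\qquad \sum_k\ell_k\le rq.$$

The zero vector is one of them. Choose one with the largest sum, and let $\lambda_k=q-\ell_k-\ell_{k+1}$ be the slack of the edge $\{k,k+1\}$. We claim that $\sum_k\ell_k=rq$.

Suppose that the sum is smaller. Then $\sum_k\lambda_k\ge q+2$. Delete the edges of positive slack, which breaks the cycle into paths. On a path with an odd number of nodes, consider adding $+1,-1,\dots,+1$ to the successive entries of $\ell$. This raises the sum by one.

The change also preserves every edge constraint. The edges of the path keep their slack. A deleted edge loses at most one unit of slack, unless it is the only deleted edge, in which case it has slack at least two and loses two. By maximality, the change must violate a bound $\ell_k\le d_k$. So the path has a node $k$ in an odd position with $\ell_k=d_k$.

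Let $U$ consist of one such node from each path of odd order. Then $C_c-U$ has a perfect matching made of edges of slack zero. Hence $U$ is odd-spaced and

$$\sum_k\ell_k=d(U)+(r-p(U))q\ge rq.$$

This contradiction proves the claim.

It follows that $\sum_k\lambda_k=cq-2rq=q$. For each $j$, take $\lambda_j$ copies of the stable set $\{j+2,j+4,\dots,j+2r\}$. The number of chosen sets containing $k$ is

$$\sum_{i=1}^r\lambda_{k-2i}=rq-\sum_{l\ne k}\ell_l=\ell_k\le d_k. \qquad\square$$

We can now answer the question left open in [9].

**Theorem 4.** *Let $c=2r+1\ge5$. The GOW inequality (1) defines a facet of $P_n$ if and only if*

$$\sum_{k\in U}|S_k|\ \ge\ \frac{|U|-1}{2}\,|H|+2\qquad\text{for every odd-spaced } U \text{ with } |U|\ge3. \tag{6}$$

*Proof.* Let $F$ be the clique blow-up of $C_c$, let $W$ be its node set, and put $S_U=\bigcup_{k\in U}S_k$.

*Necessity.* Suppose that $U$ is odd-spaced, with $p=p(U)\ge1$ and $s(U)\le ph+1$. Define $b_v=1$ on $S_U$, $b_v=-p$ on $H$, and $b_v=0$ elsewhere.

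Let $C$ be a block of a root, and let $t=|C\cap H|$. By Theorem 3, $C\cap W$ contains a $t$-packing. Lemma 2(a) then gives $|C\cap S_U|\ge pt$, that is, $b(C)\ge0$. These non-negative integers sum to $s(U)-ph\le1$ over the blocks, so each is 0 or 1. Thus every root satisfies

$$\sum_C b(C)^2=s(U)-ph.$$

By (4), this is a linear equation in $x$. Since $|U|\ge3$ and $C_c$ has no triangle, $U$ contains two non-adjacent indices $k$ and $l$. On $E(S_k:S_l)$ the equation has non-zero coefficients, while (1) has zero coefficients. So (1) does not define a facet.

*Sufficiency.* Assume (6). Let $0\le j\le h$, and suppose that $X\subseteq W$ satisfies

$$|X\cap S_U|\le j\,p(U)+2\qquad\text{for every odd-spaced }U. \tag{7}$$

Put $d_k=|S_k\setminus X|$. Then $d(U)\ge(h-j)p(U)$ for every odd-spaced $U$: this follows from (6) if $p(U)\ge1$, and is trivial if $p(U)=0$. Apply Lemma 2(b), and represent the occurrences of each index $k$ by distinct nodes of $S_k\setminus X$. This shows that $W\setminus X$ contains an $(h-j)$-packing. We use this observation to verify the three conditions of Lemma 1.

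For (i), take $X=\{u,v\}$ and $j=0$.

For (ii), name the ends of the edge so that $u\in S_k$ and $v\in S_k\cup S_{k+1}$. Let $J$ consist of $u$, $v$ and one node from each of $S_{k+3},S_{k+5},\dots,S_{k+2r-1}$. Its only edge is $\{u,v\}$, and $J\setminus\{v\}$ is a stable set of size $r$. By Lemma 2(a), condition (7) holds with $X=J$ and $j=1$.

For (iii), let $h\ge2$. An odd-spaced $U$ with $p(U)\ge1$ has $s(U)\ge2p(U)+2>|U|$, so it contains an index $k$ with $s_k\ge2$. We may therefore apply Lemma 2(b) with $q=1$, taking $d_k=r$ if $s_k\ge2$ and $d_k=0$ otherwise. This gives a stable set $I$ of size $r$ in $C_c$ with $s_k\ge2$ for all $k\in I$.

Let $X$ consist of two nodes from each $S_k$ with $k\in I$. Then $X$ induces $r$ disjoint edges and splits into two stable sets of size $r$. By Lemma 2(a), condition (7) holds with $j=2$. Hence these two sets extend to an $h$-packing. □

For $c=5$, condition (6) says that any three consecutive sets contain at least $h+2$ nodes in total, and that all five contain at least $2h+2$. In general, it can be rewritten as

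$$\sum_{k\in U}(2s_k-h)\ge4-h. \tag{8}$$

The left-hand side of (8) can be minimised by dynamic programming over $k=1,\dots,c$. One records the parity of the last chosen index, and whether the number of chosen indices is 0, 1, 2, a larger odd number or a larger even number. So (6) can be tested with $O(c)$ arithmetic operations.

Condition (6) does not force every rim set to grow with $H$, as the condition in [9] does. For example, let $s_k=h$ for $k=2,4,\dots,2r$, and let the other $r+1$ sets be singletons. Lemma 2(a) gives $s(U)\ge p(U)h+p(U)+1$, so we obtain a facet for every $h$. For sets of equal size, a single inequality decides the matter.

**Corollary 1.** *If $c=2r+1\ge5$ and $s_k=d$ for all $k$, then (1) defines a facet if and only if $cd\ge rh+2$.*

*Proof.* Condition (6) asks that the affine function $\varphi(p)=(2p+1)d-ph-2$ be non-negative for $p=1,\dots,r$. We show that $\varphi(r)\ge0$ suffices. If $d\ge2$, this follows from $\varphi(0)\ge0$. If $d=1$, then $\varphi(r)\ge0$ forces $h=1$, and so $\varphi(p)=p-1$. □

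Lemma 1 also applies to other rims. An edge of a graph is *critical* if deleting it raises the stability number. The graph is *stability-critical* if all of its edges are critical.

**Theorem 5.** *Let $F$ be a clique blow-up of a graph $F_0$, with $s_k>h$ for all $k$. Then (5) defines a facet of $P_n$ if and only if $F_0$ is connected and stability-critical.*

*Proof.* The graphs $F$ and $F_0$ have the same stability number $r$.

If $F_0$ is disconnected, then (5) is the sum of the inequalities of the same type for the components of $F$. These are not multiples of (5), so (5) does not define a facet.

Next, let $\{k,l\}$ be an edge of $F_0$, and let $u\in S_k$ and $v\in S_l$. If (5) defines a facet, some root has $x_{uv}=1$. By Theorem 3, the block of $u$ and $v$ contains a hub, and it induces in $F$ a disjoint union of $r$ non-empty complete graphs. Take $u$, $v$ and one node from each of the other $r-1$ complete graphs. The corresponding $r+1$ nodes of $F_0$ induce only the edge $\{k,l\}$, which is therefore critical.

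Conversely, let $F_0$ be connected and stability-critical. Any set with at least $q$ nodes in every $S_k$ contains a $q$-packing, obtained by repeating one maximum stable set of $F_0$. This gives conditions (i) and (iii) of Lemma 1.

It also gives (ii) once $J$ is found, because $J$ has at most two nodes in each $S_k$. For an edge between different sets, $J$ exists by criticality. For an edge inside $S_k$, we need a maximum stable set of $F_0$ containing $k$. One exists because $k$ is either the only node of $F_0$ or an end of a critical edge. □

## 4 Generalised 2-Chorded Odd Cycle Inequalities

Here too we start with a larger family. Let $W\subseteq V$ have odd size $N\ge3$, and let $F=(W,E_F)$ be triangle-free. Let $D_F$ be the set of pairs of nodes at distance exactly two in $F$. Consider the inequality

$$x(E_F)-x(D_F)\le\frac{N-1}{2}, \tag{9}$$

and denote its coefficient vector by $a$. The G2COC inequality is the case in which $F$ is a stable blow-up of $C_c$, with $c\ge5$.

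**Theorem 6.** *Inequality (9) is valid for $P_n$, and every root has the following properties.*

*(a) If an inclusion-wise maximal matching of $F[C]$ is chosen for each block $C$, then the union of these matchings covers all but one node of $W$.*

*(b) If distinct nodes $u,v,w\in W$ share a block and $\{v,w\}\in E_F$, then $a_{uv}+a_{uw}=0$.*

*Proof.* For $\{v,w\}\in E_F$ and any other node $u$, we have $a_{uv}+a_{uw}\le0$. Indeed, since $F$ is triangle-free, a neighbour of one end of the edge is at distance two from the other end.

As in the validity proof for (2) in [9], we remove adjacent pairs from a block one at a time. Let $\{v_1,w_1\},\dots,\{v_m,w_m\}$ be a maximal matching of $F[C]$, and put $R_j=C\setminus\{v_1,w_1,\dots,v_j,w_j\}$. Then

$$a(E(C))=m+\sum_{j=1}^m\sum_{u\in R_j}(a_{uv_j}+a_{uw_j})+a(E(R_m))\le m, \tag{10}$$

because $R_m$ is stable in $F$. The matchings of all blocks together have at most $(N-1)/2$ edges. This proves validity and (a).

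In a root, (10) must hold at equality for every block and every maximal matching of that block. Choosing $\{v,w\}$ as the first edge gives (b). □

**Theorem 7.** *Let $c\ge5$ and let $N=\sum_k|S_k|$ be odd. The G2COC inequality (2) defines a facet of $P_n$ if and only if $c$ is odd and*

$$|S_{k+2}|+|S_{k+4}|+\dots+|S_{k+c-1}|<\frac N2\qquad(k=1,\dots,c). \tag{11}$$

*Proof.* Let $F$ be the stable blow-up of $C_c$.

*Necessity.* Suppose first that $c$ is even, and put $b_v=(-1)^k$ for $v\in S_k$. The values of $b$ at the ends of any edge of $F$ cancel. By Theorem 6(a), a root therefore has one block with $b(C)=\pm1$, and its other blocks have $b(C)=0$. Thus all roots satisfy $\sum_Cb(C)^2=1$. By (4), this is a linear equation with non-zero coefficients on all of $E(W)$. Since $c\ge6$, inequality (2) has zero coefficients on $E(S_1:S_4)$. So it does not define a facet.

Now suppose that $c$ is odd and that (11) fails for some $k$. The set $A=S_{k+2}\cup S_{k+4}\cup\dots\cup S_{k+c-1}$ is stable in $F$, and $|W\setminus A|\le(N-1)/2$. In a matching of size $(N-1)/2$, every edge therefore has exactly one end outside $A$. In particular, such a matching contains no edge $e\in E(S_k:S_{k+1})$.

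If a root had $x_e=1$ for such an edge, we could extend $e$ to a maximal matching of its block, contradicting Theorem 6(a). So all roots satisfy $x_e=0$, and (2) does not define a facet.

*Sufficiency.* Let $c$ be odd and assume (11). The integers

$$m_k=\frac{N-1}{2}-(s_{k+2}+s_{k+4}+\dots+s_{k+c-1})$$

are non-negative, and they satisfy

$$m_{k-1}+m_k=s_k-1. \tag{12}$$

Call $T\subseteq W$ a *transversal* if it has exactly one node in each $S_k$. By (12), for every transversal $T$, the graph $F-T$ has a perfect matching $M_T$ with $m_k$ edges between $S_k$ and $S_{k+1}$.

Let all roots of (2) satisfy $\alpha^Tx=\beta$. Take any root of the 2-COC inequality on $T$, and add the edges of $M_T$ as blocks. The left-hand side of (2) is then $(c-1)/2+(N-c)/2$, so we have a root of (2). Since the 2-COC inequality defines a facet of $P_c$, there is a scalar $\gamma_T$ with $\alpha_e=\gamma_Ta_e$ for all $e\in E(T)$.

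Two transversals that differ in one node share an edge of $F$, and so have the same scalar. Hence all $\gamma_T$ have a common value $\gamma$. This gives $\alpha_e=\gamma a_e$ whenever the ends of $e$ lie in different sets.

It remains to consider distinct $u,v\in S_k$. Choose a transversal $T$ containing $u$, and let $w$ be the partner of $v$ in $M_T$. The singleton $\{u\}$, the perfect matching of the path $F[T]-u$, and $M_T$ together form a root. Merging $\{u\}$ with $\{v,w\}$ gives another root. Hence $\alpha_{uv}=-\alpha_{uw}=-\gamma$, and so $\alpha=\gamma a$. □

**Corollary 2.** *For odd $c\ge5$, condition (3) is both necessary and sufficient for (2) to define a facet. For every even $c\ge6$, there is a G2COC inequality that satisfies (3) and does not define a facet.*

*Proof.* Let $c$ be odd. For $p=(c-1)/2$, the two sides of (3) add up to the odd number $N$, so these instances of (3) are equivalent to (11). Conversely, if (11) holds, then by (12) the right-hand side of (3) exceeds the left-hand side by $1+m_{k-2}+m_{k+2p-1}>0$, for all $k$ and $p$.

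For even $c$, take $s_1=2$ and $s_k=1$ otherwise. Then $N=c+1$ is odd. The left-hand side of (3) is at most $p+1$, and the right-hand side is at least $p+1$. Now apply Theorem 7. □

It is reported in [9] that (2) defines a facet when $5\le c\le7$ and all $s_k\in\{3,4\}$. Theorem 7 confirms this for $c=5$ and $c=7$, but contradicts it for $c=6$. That case can be checked directly. When $c=6$, inequality (2) is implied by the 2-partition inequality for $S_1\cup S_3\cup S_5$ and $S_2\cup S_4\cup S_6$, together with non-negativity on the sets $E(S_k:S_{k+3})$.

We finish with other triangle-free graphs. Call a pair of nodes *far* if their distance in $F$ is at least three. Let $\Gamma(F)$ be the graph whose nodes are the far pairs, with $\{u,v\}$ adjacent to $\{u,w\}$ whenever $\{v,w\}\in E_F$.

**Theorem 8.** *Let $F$ be a connected triangle-free graph of odd order $N\ge3$. Suppose that $F-\{u,v,w\}$ has a perfect matching for every edge $\{v,w\}$ and every other node $u$. Then (9) defines a facet of $P_n$ if and only if $\Gamma(F)$ has no bipartite component.*

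*Proof.* We claim that $\alpha^Tx$ is constant on the roots only if

$$\alpha_{uv}+\alpha_{uw}=0\qquad\text{whenever }\{v,w\}\in E_F\text{ and }a_{uv}+a_{uw}=0. \tag{13}$$

Indeed, $\{u\}$, $\{v,w\}$ and a perfect matching of the remaining nodes form a root, and merging the first two blocks gives another.

Suppose that $\Gamma(F)$ has no bipartite component. For every path $u,v,w$ in $F$, two applications of (13) give $\alpha_{uv}=-\alpha_{uw}=\alpha_{vw}$. By connectivity, $\alpha$ equals a constant $\gamma$ on $E_F$ and equals $-\gamma$ on $D_F$. By (13) again, $\alpha$ takes opposite values on adjacent nodes of $\Gamma(F)$. Every component contains an odd cycle, so $\alpha$ vanishes on all far pairs. Thus $\alpha=\gamma a$.

Conversely, suppose that $\Gamma(F)$ has a bipartite component. Let $\sigma$ be $+1$ on one side of it, $-1$ on the other side, and zero on all other pairs. Let $u,v,w$ share a block of a root, with $\{v,w\}\in E_F$. By Theorem 6(b), either both or neither of $\{u,v\}$ and $\{u,w\}$ are far. In each case $\sigma_{uv}+\sigma_{uw}=0$.

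Now expand $\sigma(E(C))$ as in (10). The vector $\sigma$ vanishes on $E_F$, and $|R_m|\le1$ by Theorem 6(a), so $\sigma(E(C))=0$. Hence all roots satisfy $\sigma^Tx=0$. Since $\sigma$ is not a multiple of $a$, inequality (9) does not define a facet. □

**Corollary 3.** *Let $F_0$ be a non-bipartite triangle-free graph of diameter two. Let $F$ be its stable blow-up with $s_1=3\deg(1)+1$ and $s_k=3\deg(k)$ for $k\ne1$, where degrees are taken in $F_0$. Then (9) defines a facet of $P_n$.*

*Proof.* The graph $F$ is triangle-free and has odd order. It has diameter two, so there are no far pairs. Only the matching hypothesis of Theorem 8 needs checking.

Let $u\in S_i$. Since $F_0$ is connected and non-bipartite, it has a walk of even length from $1$ to $i$. Take a shortest one. Give each edge of $F_0$ multiplicity 3, and then add $+1,-1,\dots,+1,-1$ along the walk. The walk never visits a node twice at times of the same parity, so no edge is decreased more than twice. All multiplicities therefore stay positive.

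The multiplicities at node $k$ now sum to $|S_k\setminus\{u\}|$. Hence $F-u$ has a perfect matching that meets $E(S_k:S_l)$ for every edge $\{k,l\}$ of $F_0$. By permuting nodes within the sets $S_k\setminus\{u\}$, we can make it contain any prescribed edge $\{v,w\}$ of $F-u$. □

Corollary 3 applies, for example, to the Petersen graph.
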